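# Tackling benign nonconvexity with a single descent inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) often finds good minimizers of non-convex losses. Vardhan and Stich (2022) account for this when the smoothed loss is close to a well-behaved hidden function. Their main theorem treats a strongly convex hidden function, and they prove it by a separate analysis.

We give a shorter proof. The algorithm never sees the hidden function, so the usual descent inequality can be applied to a paraboloid in its place. What remains is to estimate one step of ordinary gradient descent. This gives the full theorem under a weaker assumption and with a better dependence on the relative bias. Their other two convergence theorems follow from the same inequality.

## 1 Introduction

Many learning tasks require minimizing a non-convex expected loss

$$f(x)=\mathbb E_{\xi\sim\mathcal D}\,f(x,\xi),\qquad x\in\mathbb R^d, \tag{1}$$

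from stochastic gradients. Smoothness alone guarantees only that SGD finds an approximately stationary point. Vardhan and Stich (2022), cited below as [VS], obtain global guarantees for objectives of the form

$$f(x)=g(x)+h(x), \tag{2}$$

where $g$ is well behaved and smoothing damps the perturbation $h$. The algorithm has no access to this decomposition.

Their main result, [VS, Theorem 6.4], concerns strongly convex $g$. It allows every relative bias $m<1$, and the noise term in its complexity contains no condition number. Their theorem for Polyak–Łojasiewicz (PŁ) functions loses this factor, so they start a second analysis for the strongly convex case. We show that one analysis is enough.

**Contributions.**

- We prove [VS, Theorem 6.4] and its extended version by applying the descent inequality to a paraboloid. The proof uses only textbook facts about smooth convex functions. Table 1 lists the steps it removes.
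- The proof does not need the orthogonality in their structural assumption. It also reduces the factor $(1-\sqrt m)^{-2}$ in the noise-free term of the complexity to $(1-\sqrt m)^{-1}$.

## 2 Related Works

**Biased Gradients:** Our Lemma 4 is the computation behind Lemma 2 of Ajalloeian and Stich (2020) and [VS, Lemma B.1], stopped before any assumption on the bias is used. Theorems 1 and 2 and their proofs are essentially due to Ajalloeian and Stich, and we include them for completeness. Demidovich et al. (2023) study more general oracles. They treat strongly convex functions either through the PŁ condition or under a further restriction on the oracle's parameters.

**Lyapunov Functions:** Measuring a stochastic iteration with an auxiliary smooth function is a classical method (Polyak, 1976). Dieuleveut et al. (2023) give a modern account that allows bias. The squared distance to the minimizer is a standard choice, and [VS] track it too. Our contribution is the shorter route to its recursion.

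**Averaging:** [VS] solve their recursion by the weighted telescoping argument of Stich (2019). We borrow instead the online averaging of Kulunchakov and Mairal (2020).

The original proof is the only earlier proof of [VS, Theorem 6.4] that we know, so we compare against it.

*Table 1. The two proofs of the strongly convex theorem.*

| Task | [VS, Appendix B.4] | This paper |
|---|---|---|
| Noise | A second bias–variance computation | The lemma shared by all three theorems |
| Bias | Coordinates along and across $\nabla g$, with three separate estimates | One gradient step and the triangle inequality |
| Averaging | Growing weights, telescoping, and two bounds on the total weight | One contracting scalar sequence |
| Stepsize | Two stepsizes and two horizons, treated by cases | One formula |

## 3 Notation

A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout, $g$ is $L$-smooth and $g^\star=\inf g$ is finite. For $0<\mu\le L$, we call $g$ $\mu$-PŁ if $\|\nabla g\|^2\ge2\mu(g-g^\star)$. We call it $\mu$-strongly convex if, for all $x,y$,

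$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

Equivalently, $\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. In this case $x^\star$ denotes the minimizer of $g$. We write

$$\kappa=L/\mu,\qquad \mathcal G_t=\mathbb E\,g(x_t)-g^\star,\qquad d_t=\mathbb E\|x_t-x^\star\|^2 .$$

Our $L,\mu,\sigma,M$ are called $L_g,\mu_g,\sigma',M'$ in [VS].

## 4 Perturbed SGD

From a fixed starting point $x_0$, the algorithm iterates

$$x_{t+1}=x_t-\gamma\nabla f(x_t-u_t,\xi_t), \tag{3}$$

with fresh samples $u_t\sim\mathcal U(x_t)$ and $\xi_t\sim\mathcal D$ at each step. Its mean direction is the smoothed gradient

$$b(x)=\mathbb E_{u,\xi}\,\nabla f(x-u,\xi),$$

which [VS] denote by $\nabla f_{\mathcal U(x)}(x)$.

**Standard approach.** For gradient norms and PŁ functions, one views $b$ as a biased gradient of $g$. The expected progress in one step is then governed by $\|\nabla g\|^2-\|\nabla g-b\|^2$. For strongly convex functions, one starts again from $\|x_{t+1}-x^\star\|^2$ and estimates each term in which the bias occurs.

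**Our approach.** The iteration (3) does not mention $g$. We may therefore view $b$ as a biased gradient of any smooth function $V$. For the paraboloid $V(x)=\frac\ell2\|x-x^\star\|^2$, the bias is

$$\nabla V(x)-b(x)=\ell\bigl(x-\tfrac1\ell b(x)-x^\star\bigr).$$

Up to scale, this is the error after one noiseless step. That step lands near an ordinary gradient step on $g$, which moves closer to $x^\star$. The paraboloid has condition number one, and this is why $\kappa$ stays out of the noise term.

## 5 Setting and Assumptions

### 5.1 Main Assumptions

Fix $\sigma,M,\Delta\ge0$ and $0\le m<1$. Each condition below is required at every $x\in\mathbb R^d$.

**Assumption 1 (Noise).** $\ \mathbb E_{u,\xi}\|\nabla f(x-u,\xi)-b(x)\|^2\le\sigma^2+M\|b(x)\|^2$.

**Assumption 2 (Bias).** $\ \|b(x)-\nabla g(x)\|^2\le\Delta+m\|\nabla g(x)\|^2$.

These are the inequalities in [VS, Assumptions 5.1 and 5.3]. For the main theorem, the next condition replaces Assumption 2.

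**Assumption 3 (Directional bias).** There is a scalar $a=a(x)$ such that

$$|a-1|\le\sqrt m,\qquad \|b(x)-a\nabla g(x)\|^2\le\Delta .$$

This is implied by [VS, Assumption 6.3]. That assumption bounds the squared component of $b-\nabla g$ along $\nabla g$ by $m\|\nabla g\|^2$, and the squared perpendicular component by $\Delta$. To obtain Assumption 3, write the first component as $(a-1)\nabla g$, taking $a=1$ where $\nabla g=0$.

### 5.2 Illustrative Example

Let $d=1$, $g(x)=\frac\mu2x^2$ and $f(x)=(1-\sqrt m)g(x)-\sqrt\Delta\,x$, with no noise or smoothing. Assumption 3 holds, whereas [VS, Assumption 6.3] fails if $\Delta>0$. For $0<\gamma\le1/\mu$, the iterates converge to a point where

$$g=\frac{\Delta}{2\mu(1-\sqrt m)^2}.$$

Under Assumption 3, the error floor in Theorem 3 is therefore necessary up to a constant.

## 6 Convergence Analysis

We state the three results in the order of [VS] and prove them in Appendix B. As in their extended theorems, the stepsize depends on the target accuracy $\epsilon>0$. The horizon $T$ is a positive integer.

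### 6.1 Gradient Norm Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\delta=\epsilon(1-m)+\Delta$. There is a stepsize for which*

$$T\ge2L\mathcal G_0\Bigl(\frac{M+1}{\delta}+\frac{\sigma^2}{\delta^2}\Bigr)
\quad\Longrightarrow\quad
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla g(x_t)\|^2\le3\Bigl(\epsilon+\frac{\Delta}{1-m}\Bigr).$$

Since $\delta^2\ge\epsilon^2(1-m)^2+\Delta^2$, this gives [VS, Theorem 6.1]. To average over $1\le t\le T$ instead, apply it with $T+1$, at the cost of a factor of two.

### 6.2 Convergence under PŁ Conditions

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $g$ be $\mu$-PŁ, and put $\delta=\epsilon\mu(1-m)+\Delta$. There is a stepsize for which*

$$T\ge\frac{\kappa}{1-m}\Bigl(M+1+\frac{\sigma^2}{\delta}\Bigr)\log\frac{\mathcal G_0}{\epsilon}
\quad\Longrightarrow\quad
\mathcal G_T\le2\epsilon+\frac{\Delta}{\mu(1-m)} .$$

This is [VS, Theorem 6.2]. Here $\kappa$ multiplies the noise term.

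### 6.3 Convergence under Strong Convexity

**Theorem 3 (Main theorem).** *Let Assumptions 1 and 3 hold, let $g$ be $\mu$-strongly convex, and put $m_\pm=(1\pm\sqrt m)^2$. There is a stepsize such that, for every*

$$T\ge\left(2\kappa(M+1)\sqrt{\frac{m_+}{m_-}}+\frac{2\sigma^2}{\mu\epsilon m_-+4\Delta}\right)\log\frac{\mathcal G_0+\mu d_0}{\epsilon}, \tag{4}$$

*there are explicit weights $w_0,\dots,w_T\ge0$ with sum one and*

$$\sum_{t=0}^Tw_t\mathcal G_t+\mu d_{T+1}\le5\Bigl(\epsilon+\frac{4\Delta}{\mu m_-}\Bigr).$$

By convexity, the same bound holds for the expected suboptimality of the averaged iterate $\sum_t w_tx_t$.

### 6.4 Discussion of Results

For the same accuracy up to a constant, [VS, Theorem 6.4] uses

$$T=\tilde{\mathcal O}\left(\kappa(M+1)\frac{m_+}{m_-}\log\frac1\epsilon+\frac{2(\sigma^2+\Delta(M+1))}{\mu\epsilon m_-+4\Delta}\right)$$

iterations, where $\tilde{\mathcal O}$ hides constants and logarithms. Comparing this with (4) term by term shows that Theorem 3 implies their theorem.

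Moreover, $\sqrt{m_+/m_-}\le4/(1-m)$. The noise-free term in (4) thus has the same order as in Theorem 2, so removing $\kappa$ from the noise term does not slow the linear phase.

## 7 Discussion and Outlook

All three convergence theorems of [VS] come from one inequality, applied either to $g$ or to a paraboloid. Convexity enters the proof only through the two estimates (6), which compare a point with the minimizer. As in [VS], the function-value bound of the main theorem is for a weighted average. We have not addressed whether it holds for the last iterate, or whether the assumptions hold for neural networks.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Demidovich, Y., Malinovsky, G., Sokolov, I., and Richtárik, P. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

Dieuleveut, A., Fort, G., Moulines, E., and Wai, H.-T. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

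Kulunchakov, A. and Mairal, J. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. *Journal of Machine Learning Research*, 21(155):1–52, 2020.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Polyak, B. T. Convergence and rate of convergence in iterative stochastic processes. I. The general case. *Automation and Remote Control*, 37(12):1858–1868, 1976.

Stich, S. U. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

[VS] Vardhan, H. and Stich, S. U. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.

## A Additional Technical Tools

The following facts are standard (Nesterov, 2004, Chapters 1 and 2). Every $\ell$-smooth function $V$ satisfies

$$V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\tfrac\ell2\|y-x\|^2 . \tag{5}$$

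If $g$ is $\mu$-strongly convex with $x^\star=0$ and $g^\star=0$, then $s=\langle\nabla g(x),x\rangle$ satisfies

$$s\ge\tfrac1L\|\nabla g(x)\|^2,\qquad s\ge\tfrac12g(x)+\tfrac34\mu\|x\|^2 . \tag{6}$$

The first bound is co-coercivity. To check it, put $p=\nabla g(x)$ and add these two consequences of (5) and convexity:

$$0\le g\bigl(x-\tfrac pL\bigr)\le g(x)-\tfrac{\|p\|^2}{2L},\qquad g(x)+\tfrac{\|p\|^2}{L}-s\le g\bigl(\tfrac pL\bigr)\le\tfrac{\|p\|^2}{2L}.$$

The second bound is the average of $s\ge g(x)+\frac\mu2\|x\|^2$ and $s\ge\mu\|x\|^2$.

## B Deferred Proofs

### B.1 One Step Progress

**Lemma 4.** *Let Assumption 1 hold, let $V\ge0$ be any $\ell$-smooth function, and let $0<\gamma\le\frac1{\ell(M+1)}$. Then*

$$\mathbb E[V(x_{t+1})\mid x_t=x]\le V(x)+\frac\gamma2\Bigl(\|\nabla V(x)-b(x)\|^2-\|\nabla V(x)\|^2+\gamma\ell\sigma^2\Bigr).$$

*Proof.* The stochastic gradient has mean $b$ and second moment at most $(M+1)\|b\|^2+\sigma^2$. By (5) and the bound on $\gamma$, the left side is at most

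$$V-\gamma\langle\nabla V,b\rangle+\tfrac\gamma2\|b\|^2+\tfrac{\gamma^2\ell}2\sigma^2 .$$

Completing the square gives the claim. ∎

In each application below, the right side is at most $V(x)$ plus a constant. By induction and smoothness, all expectations that occur are therefore finite.

### B.2 Gradient Norms and PŁ Functions (Proofs of Theorems 1 and 2)

Take $V=g-g^\star$ and $\gamma\le\frac1{L(M+1)}$. Lemma 4 and Assumption 2 give

$$\mathcal G_{t+1}\le\mathcal G_t-\tfrac{\gamma(1-m)}2\,\mathbb E\|\nabla g(x_t)\|^2+\tfrac\gamma2(\Delta+\gamma L\sigma^2). \tag{7}$$

Summing (7) yields

$$\frac{1-m}T\sum_{t=0}^{T-1}\mathbb E\|\nabla g(x_t)\|^2\le\frac{2\mathcal G_0}{\gamma T}+\Delta+\gamma L\sigma^2 . \tag{8}$$

If $g$ is $\mu$-PŁ, inserting that condition in (7) and iterating yields

$$\mathcal G_T\le\bigl(1-\gamma\mu(1-m)\bigr)^T\mathcal G_0+\frac{\Delta+\gamma L\sigma^2}{2\mu(1-m)} . \tag{9}$$

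With $\delta$ as in the respective theorem, choose $1/\gamma=L(M+1+\sigma^2/\delta)$. Then $\Delta+\gamma L\sigma^2\le2\delta$. For the stated $T$, the right side of (8) is at most $3\delta$, and that of (9) is at most $\epsilon+\frac{\delta}{\mu(1-m)}$. ∎

### B.3 Strongly Convex Functions (Proof of Theorem 3)

Put $\alpha=1-\sqrt m$ and $\ell=(1+\sqrt m)L$.

**Extended Theorem 5.** *Under the hypotheses of Theorem 3, let $0<\gamma\le\frac1{\ell(M+1)}$ and $\rho=\gamma\alpha\mu/2$. Set $w_0=(1-\rho)^T$ and $w_t=\rho(1-\rho)^{T-t}$ for $1\le t\le T$. These weights are positive and sum to one, and for every $T$,*

$$\sum_{t=0}^Tw_t\mathcal G_t+\mu d_{T+1}\le(1-\rho)^{T+1}(\mathcal G_0+\mu d_0)+\Xi,
\qquad \Xi=\frac{2\gamma\sigma^2}{\alpha}+\frac{10\Delta}{\mu\alpha^2}. \tag{10}$$

*Proof.* Translate so that $x^\star=0$ and $g^\star=0$. Fix $x$, and take $a$ from Assumption 3 and $s$ from (6). Since $\alpha\le a\le\ell/L$, the first bound in (6) gives

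$$\|\ell x-a\nabla g(x)\|^2\le\|\ell x\|^2-a(2\ell-aL)s\le\|\ell x\|^2-\ell\alpha s .$$

In particular, this vector has length at most $\ell\|x\|$. It lies within $\sqrt\Delta$ of $\ell x-b(x)$, so the triangle inequality gives

$$\begin{aligned}
\|\ell x-b(x)\|^2-\|\ell x\|^2&\le-\ell\alpha s+2\ell\|x\|\sqrt\Delta+\Delta\\
&\le-\frac{\ell\alpha}2\bigl(g(x)+\mu\|x\|^2\bigr)+\frac{5\ell\Delta}{\alpha\mu}.
\end{aligned}$$

The last line uses $2\|x\|\sqrt\Delta\le\frac{\alpha\mu}4\|x\|^2+\frac{4\Delta}{\alpha\mu}$, the second bound in (6), and $\alpha\mu\le\ell$.

Insert this in Lemma 4 with $V(x)=\frac\ell2\|x\|^2$. Taking expectations and multiplying by $2\mu/\ell$ gives

$$\rho\,\mathcal G_t+\mu d_{t+1}\le(1-\rho)\mu d_t+\rho\,\Xi .$$

Define the running average $A_0=\mathcal G_0$, $A_{t+1}=(1-\rho)A_t+\rho\,\mathcal G_t$. Adding $(1-\rho)A_t$ to both sides gives

$$A_{t+1}+\mu d_{t+1}\le(1-\rho)(A_t+\mu d_t)+\rho\,\Xi . \tag{11}$$

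Since $0<\rho\le\frac12$, the average $A_{T+1}=\sum_{t=0}^Tw_t\mathcal G_t$ is a convex combination. Iterating (11) proves (10). ∎

*Proof of Theorem 3.* Put $\eta=\epsilon+\frac{4\Delta}{\mu\alpha^2}$ and choose

$$\frac1\gamma=\ell(M+1)+\frac{\sigma^2}{\alpha\eta}.$$

Then $1/\rho$ equals the bracket in (4), and $\gamma\sigma^2\le\alpha\eta$. The right side of (10) is thus at most $\epsilon+2\eta+\frac{10\Delta}{\mu\alpha^2}\le5\eta$. ∎

**Remark 6 (The extended theorem of [VS]).** Their Extended Theorem B.4 is also covered, with their own weights, which are proportional to $(1-\rho)^{-t}$. Their stepsize range $\gamma\le\frac{\alpha}{Lm_+(M+1)}$ lies inside ours.

Let $\bar{\mathcal G}$ be their weighted average, and run (11) from $A_0=0$. Then $A_{T+1}=c\,\bar{\mathcal G}$ with $c=1-(1-\rho)^{T+1}\in[\rho,1]$, and

$$c\,\bar{\mathcal G}+\mu d_{T+1}\le(1-\rho)^{T+1}\mu d_0+c\,\Xi .$$

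Dividing by $c$ gives

$$\bar{\mathcal G}+\mu d_{T+1}\le\frac{2d_0}{\gamma\alpha}\exp\Bigl(-\frac{\alpha\gamma\mu T}2\Bigr)+\Xi .$$

This is their bound, since $\Xi$ is at most five times their error term $\frac{\gamma(\sigma^2+\Delta(M+1))}{\alpha}+\frac{2\Delta}{\mu\alpha^2}$.
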